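# The Price of Factorizing Momentum: Tight Memory Bounds for Low-rank Gradient Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as MoFaSGD and MLorc store momentum as low-rank factors, because the exact momentum is observed to be nearly low rank. We determine how much memory this structure saves in the worst case. We consider $m\times n$ gradients with $m\le n$ and every update rule, deterministic or randomized, that carries $S$ bits between steps. As in standard convergence proofs, each gradient may depend on the optimizer's past.

First, suppose that a momentum with window $N=1/(1-\beta)$ always lies within its noise level $N^{-1/2}$ of rank $r$. Tracking it to that level takes $\tilde\Theta(n\min\{m,rN\})$ bits. The stored rank must therefore grow linearly with the window, until the whole buffer is needed. Second, the optimal squared error for estimating a fixed rank-$r$ gradient from $T$ unbiased samples is

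$$\tilde\Theta\left(\frac1T+\min\left\{\sqrt{\frac{nr}{ST}},\ \frac{mn}{ST}\right\}\right).$$

With LoRA-level memory, a large layer thus averages noise at the rate $T^{-1/4}$ instead of $T^{-1/2}$. A method built on MoFaSGD's two subspace products attains this bound. Both lower bounds follow from one construction, which hides a persistent low-rank signal from any bounded state.

## 1 Introduction

A momentum buffer is as large as the weight matrix it serves, and it is the entire optimizer state of Muon (Jordan et al., 2024). LoRA (Hu et al., 2021) shrinks it by training fewer parameters. GaLore (Zhao et al., 2024) shrinks it by projecting the gradients.

A third approach is **momentum factorization**. MoFaSGD (Mahdavinia & Mahdavi, 2025) keeps a truncated SVD of the momentum and updates it through its tangent space. MLorc (Shen et al., 2025) recompresses the momentum at every step with a randomized SVD. Both designs are motivated by measurements in which a few singular directions dominate the exact momentum. Mahdavinia and Mahdavi ask whether such factors can follow the full-rank optimizer, with controlled residuals and LoRA-level memory.

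**Challenges in Tracking a Low-rank Average.** These measurements show that momentum has a short description. They do not show that the description can be updated. Momentum brings out directions that are weak in each gradient but present in all of them, and a compressed state must choose what to keep before such a direction stands out.

Random sketches solve this problem when the gradients are independent of the sketch. In training, however, the state sets the weights, and the weights set the next gradient. Counterexamples to particular optimizers also do not settle the question, since a better rule might exist.

### Contributions

We answer three questions for all update rules at once.

- **(Q1)** If the momentum is always close to rank $r$, how much memory is needed to track it?
- **(Q2)** How quickly can a state of a given size average out gradient noise?
- **(Q3)** Which rules attain these limits?

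For (Q1), the answer is $\tilde\Theta(n\min\{m,rN\})$ bits, with or without randomization (Theorem 4.4). Long windows matter here: the optimal rate for normalized momentum methods uses a window that grows with the training horizon (Cutkosky & Mehta, 2020).

For (Q2), we determine the whole tradeoff (Theorem 4.6). Up to logarithms, a state as large as a rank-$k$ factorization, $r\le k\le m$, has the following optimal error.

| Number of samples | Error in estimating a rank-$r$ gradient |
|---|---|
| $T\le k/r$ | $T^{-1/2}$, as with full momentum |
| $k/r\le T\le m^2/(rk)$ | $(r/(kT))^{1/4}$ |
| $T\ge m^2/(rk)$ | $(m/(kT))^{1/2}$ |

For (Q3), we give matching algorithms. As a consequence, adapter training can need quadratically more samples than full-parameter SGD, even when the minimizer has rank one (Corollary 4.7).

## 2 Related Work

**Low-rank Optimizer States.** He et al. (2024) show that GaLore can fail under gradient noise and repair it with random projections. Shen et al. (2025) analyze a Lion version of MLorc, using large batches to control the noise. Mahdavinia & Mahdavi (2025) state a convergence theorem for MoFaSGD, to which Section 3 gives a counterexample. Each of these results concerns a particular rule.

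**Matrix Sketching.** For a stream fixed in advance, a random sketch of size $\tilde O(nr)$ gives a constant-factor rank-$r$ approximation (Clarkson & Woodruff, 2009). Frequent Directions (Ghashami et al., 2016) and its version for matrix products (Mroueh et al., 2017) are deterministic, but their guarantees do not improve when updates cancel. Gribelyuk et al. (2026) handle adaptive streams for norms and heavy hitters by keeping their sketches secret.

**Deterministic and White-box Lower Bounds.** A small fixed linear sketch cannot give Euclidean instance optimality on all inputs (Cohen et al., 2009). Reductions from streaming algorithms to linear sketches (Ganguly, 2008; Jiang et al., 2026) use streams whose length grows with the dimension. Kamath et al. (2021) prove a deterministic lower bound for low-rank approximation with sparse rows.

Inputs that depend on a randomized algorithm's state form the *white-box model* of Ajtai et al. (2022), whose lower bounds come from two-party communication. Efremenko et al. go beyond two parties for frequency moments.

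**Positioning This Work.** Our bounds allow arbitrary nonlinear encodings and fresh randomness. They hold for windows independent of the dimension, and for momenta that are nearly low rank at every step. We know of no earlier bound above order $nr$ in this setting.

The proof combines two classical ideas. One is to replace a process by a Markov process with the same one-time marginals (Derman & Strauch, 1966; Gyöngy, 1986). The other is to reduce correlations by conditioning on random coordinates (Montanari, 2008; Raghavendra & Tan, 2012).

## 3 Preliminaries

**Notation and Conventions.** Throughout, $1\le r\le m\le n$. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The matrix $[X]_k$ is a best rank-$k$ approximation of $X$, and $\tau_r(X)=\|X-[X]_r\|_F$. Singular values $\sigma_j$ are in decreasing order and vanish for $j>m$. The letters $c,C$ denote positive absolute constants, and tildes hide logarithms of $n$, $N$ and $T$.

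### Momentum Factorization

The exact momentum and its window are

$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad M_0=0,\qquad N=\frac1{1-\beta}.$$

MoFaSGD stores $\hat M=U\Sigma V^\top$ and reads each gradient through the products $U^\top G$ and $GV$. Up to scaling, it sets

$$\hat M\leftarrow\big[\beta\hat M+UU^\top G+GVV^\top-UU^\top GVV^\top\big]_r,$$

and then moves the weights by $-\eta UV^\top$, using the new factors.

This rule can miss a direction forever. Take $r=1$, exact gradients, and the following loss on $2\times2$ matrices:

$$\mathcal L(W)=\tfrac12(W_{11}-1)^2+\tfrac12(W_{22}-W_{11})^2 .$$

Start at $W=0$, where the gradient is $\operatorname{diag}(-1,0)$. Every gradient is diagonal, so $\hat M$ remains a multiple of $e_1e_1^\top$ as long as it is nonzero. Its coefficient has the form $\eta p-q$, with $q>0$ and $(p,q)$ in a countable set depending only on $\beta$. Hence, for all but countably many $\eta$, it never vanishes.

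The iterates are then $\operatorname{diag}(x,0)$, where $\|\nabla\mathcal L\|_*=|2x-1|+|x|\ge1/2$. This contradicts Theorem 4.5 of Mahdavinia & Mahdavi (2025), whose Lemma D.5 loses a factor $t$ when summing the tracking errors. We now ask what any replacement rule can achieve.

## 4 The Memory Cost of Momentum Factorization

Section 4.1 describes two algorithms. Section 4.2 shows that they are optimal up to logarithms.

### 4.1 The Algorithms

#### Tracking by Shrinkage

The first algorithm adapts the shrinkage step of Frequent Directions to momentum.

> **Algorithm 1: Shrunk momentum with stored rank $k$**
>
> Set $\tilde M_0=0$. At step $t$:
>
> 1. Form $\beta\tilde M_{t-1}+(1-\beta)[G_t]_k$, and let $\delta_t$ be its $(k+1)$-st singular value.
> 2. Obtain $\tilde M_t$ by replacing each singular value $\sigma$ with $(\sigma-\delta_t)_+$.
> 3. Store the factors of $\tilde M_t$ and output $\hat M_t=[\tilde M_t]_r$.

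#### Averaging in a Seeded Subspace

Shrinkage can erase directions weaker than $k^{-1/2}$. The second algorithm keeps random combinations of what was erased. These span a subspace with a small overlap with the true gradient. It then averages MoFaSGD's two products in turn, holding the bases fixed.

> **Algorithm 2: Seeded subspace averaging with parameter $k$**
>
> If $k\ge m$, return the full average. Otherwise use three phases of $T_0=\lfloor T/3\rfloor$ samples, whose averages are denoted $\bar G_1,\bar G_2,\bar G_3$.
>
> 1. Set $L=\Omega=0\in\mathbb R^{m\times k}$. For each gradient in the first phase:
>    - Form $K_t=LL^\top+G_tG_t^\top/T_0$ and $\delta_t=\sigma_{k+1}(K_t)$.
>    - Choose the new $L$ so that $LL^\top=(K_t-\delta_tI)_+$, and put $D_t=K_t-LL^\top$.
>    - Add $D_t^{1/2}\Gamma_t$ to $\Omega$, where $\Gamma_t$ is a fresh $m\times k$ standard Gaussian matrix.
> 2. Draw one more such matrix $\Gamma$. Let $U$ be an orthonormal basis for the columns of $[L,\Omega,\Gamma]$. Accumulate $U^\top\bar G_2$.
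> 3. Let $V$ be an orthonormal basis for the row space of $U^\top\bar G_2$. Accumulate $\bar G_3V$ and output $\hat M_T=\bar G_3VV^\top$.

Both algorithms carry $O(nk)$ numbers between steps.

### 4.2 Lower Bounds and Theoretical Analysis

#### Definitions and Assumptions

**Definition 4.1.** An *$S$-bit rule* has a state $s_t\in\{0,1\}^S$ and independent random seeds $\omega_0,\omega_1,\dots$. Its *configuration* is $z_t=(s_t,\omega_0,\dots,\omega_t)$. The state $s_0$ is fixed, and

$$s_t=f_t(z_{t-1},G_t,\omega_t),\qquad \hat M_t=o_t(z_t),$$

for arbitrary Borel maps $f_t,o_t$. A *source* chooses $G_t$, possibly at random, as a function of everything before step $t$. It sees $z_{t-1}$ but not $\omega_t$.

A rule may read the whole gradient and compute without limit within a step. Past seeds, and hence stored random matrices, are free. Any other data that the rule carries between steps count toward $S$. We assume $S\ge nr$, the size of the output factors up to precision.

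For a deterministic rule, seeing the state adds nothing to seeing the past gradients. For a randomized rule, this is the filtration that convergence proofs normally condition on.

**Assumption 4.2 (Low-rank momentum).** At every step, $\|G_t\|_F\le1$ and $\tau_r(M_t)\le N^{-1/2}$.

The level $N^{-1/2}$ is the noise that exact momentum leaves behind: gradients with a fixed rank-$r$ mean and unit variance satisfy $\mathbb E\,\tau_r(M_t)^2\le1/N$.

**Assumption 4.3 (Unbiased gradients).** There is a fixed matrix $\mu$ of rank at most $r$ such that $\mathbb E[G_t\mid\text{past}]=\mu$ and $\mathbb E[\|G_t\|_F^2\mid\text{past}]\le1$.

Our bounds are expressed through

$$\mathcal E(S,N)=\min\left\{\sqrt{\frac{nr}{SN}},\ \frac{mn}{SN}\right\}.$$

#### Proof Outline

Take $b$ blocks of $r$ rows each, and fill them with random signs. In a *reference run*, we repeatedly feed the rule the part of this matrix that it cannot yet predict. Every block persists, but $S$ bits can describe little of a typical block. The momentum of this run has high rank, so it is not yet a valid instance.

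In the *real run*, only one block persists. At each step we draw a new gradient from its reference law, conditioned on that block and on the current configuration. The block and the configuration then have the same joint law as in the reference run, so the rule still cannot identify the block. The other blocks are now redrawn at every step, and their fluctuations average out.

The remaining difficulty is that the other blocks may have a nonzero conditional mean. We make this mean small by also conditioning the prediction on a random set of blocks. The resulting bias is at the noise level. It fits within Assumption 4.2, and a rare correction removes it entirely for Assumption 4.3.

#### Results

**Theorem 4.4 (Tracking momentum).** There are absolute constants $c_0,c>0$ such that the following hold.

**(a)** Let $nr\le S\le c_0\,n\min\{m,rN\}$ and $T=\lceil N\rceil$. For every $S$-bit rule there is a source satisfying Assumption 4.2 for which, with probability at least $1/3$,

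$$\|\hat M_T-M_T\|_F\ \ge\ c\sqrt{\mathcal E(S,N)}=\frac{c}{\sqrt N}\min\left\{\Big(\frac{nrN}{S}\Big)^{1/4},\Big(\frac{mn}{S}\Big)^{1/2}\right\}.$$

**(b)** Algorithm 1 with $k=\min\{m,\lceil36rN\rceil\}$ uses $O(nk\log(2nN))$ bits. Under Assumption 4.2 it satisfies $\|\hat M_t-M_t\|_F\le2/\sqrt N$ at every step.

**Remark 4.5.** For every fixed $\alpha\ge2$, error $\alpha/\sqrt N$ therefore costs $\tilde\Theta(n\min\{m,rN\})$ bits. In the failure event of part (a), the error is also at least $\|M_T\|_F/17$, a fixed fraction of the whole momentum. For a deterministic rule, the source can be a single fixed sequence of gradients.

**Theorem 4.6 (Averaging noise).**

**(a)** Let $S\ge nr$ and $T\ge1$. For every $S$-bit rule there is a source satisfying Assumption 4.3 for which, with probability at least $1/3$,

$$\|\hat M_T-\mu\|_F^2\ge c\big(1/T+\mathcal E(S,T)\big).$$

**(b)** Let $T\ge3$ and $k\ge Cr\log(nT)$. Algorithm 2 uses $O(nk\log(nT))$ bits. Under Assumption 4.3, with probability at least $0.9$,

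$$\|\hat M_T-\mu\|_F^2\le C\big(1/T+\mathcal E(nk,T)\big).$$

When the trainable weights are compressed too, this becomes an optimization bound. Call a method an *$S$-bit adapter method* if its query points and its output are functions of the configuration of an $S$-bit rule.

**Corollary 4.7.** Consider $\mathcal L(W)=\frac12\|W-\mu\|_F^2$, where $\operatorname{rank}\mu\le r$ and $\|\mu\|_F\le1$. Let the stochastic gradients be conditionally unbiased with conditional variance at most one. For $T\ge3$ and $S\ge Cnr\log^2(nT)$, the best loss that an $S$-bit adapter method can guarantee with probability $0.9$ is $\tilde\Theta(1/T+\mathcal E(S,T))$. Full-parameter SGD has expected loss at most $1/(2T)$.

**Remark 4.8.** With $S=\tilde O(nr)$ and $m\ge r/\epsilon$, reaching loss $\epsilon$ takes $\tilde\Theta(\epsilon^{-2})$ samples. Full-parameter SGD needs $O(\epsilon^{-1})$. The gap arises even though the adapter is large enough to represent the minimizer.

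## 5 Conclusion

A momentum that is close to rank $r$ need not be maintainable at rank $r$. The memory required is that of rank $\min\{m,rN\}$, and a smaller state averages noise at a provably slower rate. Neither a different projection nor a randomized or nonlinear encoding avoids these costs.

**Limitations and Future Directions.** The bounds are worst-case, their constants are not optimized, and we report no experiments. For optimizers with full weights they limit the momentum estimate, but they do not rule out convergence, since the weights can also average noise.

For randomized rules, the source must be able to see the state. A secret sketch of size $\tilde O(nr)$ attains squared error $O(1/T)$ (Clarkson & Woodruff, 2009). We measure noise and tails in the Frobenius norm and make no claim under stronger nuclear-norm assumptions.

Two questions remain open. Theorem 4.6(a) uses rare large gradients, so the tradeoff for bounded unbiased noise may differ. We also have not determined the optimal dependence on $\alpha$ in Remark 4.5.

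## A Proofs and Technical Details

### A.1 Mathematical Tools and Notations

Here $\|\cdot\|$ is the Euclidean or Frobenius norm, and mutual information is measured in nats. We use four standard facts.

**(F1)** If $w$ is uniform on $\{\pm1\}^d$, then $\mathbb E\|\mathbb E[w\mid Y]\|^2\le2I(w;Y)$. This follows from Pinsker's inequality for each coordinate and from $\sum_jI(w_j;Y)\le I(w;Y)$.

**(F2)** If $h$ is $\lambda$-Lipschitz and $g$ is standard Gaussian, then $\mathbb Ee^{u(h(g)-\mathbb Eh(g))}\le e^{u^2\lambda^2/2}$. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-cu^2}$ (Vershynin, 2018).

**(F3)** For $k\ge3$, Brownian motion in $\mathbb R^k$ started at distance at least $2R$ from the origin reaches the ball of radius $R$ with probability at most $2^{2-k}$ (Mörters & Peres, 2010).

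**(F4)** If $XX^\top\preceq YY^\top$, then $X=YQ$ for some $Q$ with $\|Q\|_2\le1$. One may take $Q=Y^+X$.

### A.2 Lower Bound Proofs

Let $\iota_i(w)$ denote the array whose $i$-th block is $w$ and whose other blocks are zero.

**Lemma A.1 (Isolating one block).** Let $b\ge2$ be even, let $A=(A_1,\dots,A_b)$ be uniform on $(\{\pm1\}^d)^b$, and suppose $I(A;Z)\le S\ln2$. For $J\subseteq[b]$ put $Y_J=\mathbb E[A\mid Z,A_J]$. Independently of $(A,Z)$, draw $\ell$ uniformly from $\{0,\dots,b/2-1\}$ and then a uniform $\ell$-subset $J$. Set

$$X=\frac b{b-\ell}\,(A-Y_J).\tag{1}$$

Then $\|X\|\le4\sqrt{bd}$, and

$$\frac1b\sum_{i=1}^b\mathbb E\big\|\mathbb E[X\mid Z,A_i]-\iota_i(A_i)\big\|^2\le\frac{9S}b,\tag{2}$$

$$\frac1b\sum_{i=1}^b\mathbb E\big\|\mathbb E[A_i\mid Z]\big\|^2\le\frac{2S}b.\tag{3}$$

*Proof.* Every entry of $X$ is at most $4$ in absolute value, which gives the norm bound.

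For $0\le\ell<b$, let $\Phi_\ell$ be the average of $\mathbb E\|(Y_J)_j\|^2$ over all $|J|=\ell$ and $j\notin J$. By (F1) and the independence of the blocks, $\Phi_\ell$ is at most twice the corresponding average of $I(A_j;Z\mid A_J)$. The chain rule along a random ordering of the blocks gives

$$\sum_{\ell=0}^{b-1}\Phi_\ell\le2I(A;Z)\le\tfrac32S.$$

For $\ell\le b-2$, orthogonality of conditional expectations shows that $\Phi_{\ell+1}-\Phi_\ell$ is the average of

$$\mathbb E\|(Y_{J\cup\{i\}}-Y_J)_j\|^2$$

over $|J|=\ell$ and distinct $i,j\notin J$. In particular, $\Phi_\ell$ is nondecreasing. Hence $\Phi_0\le2S/b$, which is (3), and $\Phi_{b/2}\le3S/b$.

Fix $i$. If $i\in J$, then $\mathbb E[A-Y_J\mid Z,A_i]=0$. Given $\ell$, the event $i\notin J$ has probability $(b-\ell)/b$, which cancels the factor in (1). By the tower property,

$$\mathbb E[X\mid Z,A_i]-\iota_i(A_i)=\mathbb E_\ell\,\mathbb E_{J\not\ni i}\ \mathbb E\big[Y_{J\cup\{i\}}-Y_J-\iota_i(A_i)\mid Z,A_i\big],$$

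where $J$ is now a uniform $\ell$-subset avoiding $i$.

The array in brackets vanishes on the blocks in $J$ and equals $-(Y_J)_i$ on block $i$. On the other $b-\ell-1$ blocks it equals $Y_{J\cup\{i\}}-Y_J$. Jensen's inequality and averaging over $i$ bound the left side of (2) by

$$\frac2b\sum_{\ell=0}^{b/2-1}\big[\Phi_\ell+b(\Phi_{\ell+1}-\Phi_\ell)\big]\le3\Phi_{b/2}\le\frac{9S}b.\qquad\square$$

From now on, fix $\kappa=1/200$ and $c_0=3200^{-4}$.

**Lemma A.2 (Hidden drift).** Let $N\ge1$ and $nr\le S\le c_0n\min\{m,rN\}$. Put $a=\kappa\sqrt{\mathcal E(S,N)}$. Then $16/\sqrt N\le a\le\kappa$.

For every $S$-bit rule there are a random matrix $\mu$ and a source with the following properties. The matrix $\mu$ is independent of the seeds and has rank at most $r$ and norm $a$. The source draws $G_t$ from a law depending only on $(t,z_{t-1},\mu)$. For every $t$:

1. $\|G_t\|\le4\kappa$, whatever the configuration.
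2. The bias $B_t=\mathbb E[G_t\mid z_{t-1},\mu]-\mu$ satisfies $\mathbb E\|B_t\|^2\le18\kappa^2/N$.
3. Every function $\hat\mu$ of $z_t$ satisfies $\Pr(\|\hat\mu-\mu\|>a/4)\ge2/5$.

*Proof.* **Parameters.** Write $\mathcal E=\mathcal E(S,N)$, $d=nr$ and $b_*=\min\{m/r,\sqrt{SN/d}\}$. Then $\mathcal E=b_*d/(SN)$. The assumption on $S$ gives $N\mathcal E\ge c_0^{-1/2}$. Therefore $a\sqrt N\ge16$ and $b_*=(S/d)N\mathcal E\ge2$.

Choose an even integer $b\in[b_*/2,b_*]$ and put $\rho=S/(bd)$. Then

$$b\,\mathcal E\le1,\qquad \rho\le\frac2{N\mathcal E}\le10^{-3}.\tag{4}$$

In particular, $a\le\kappa$. Identify arrays of $b$ blocks with matrices supported on the first $br$ rows, each block occupying $r$ rows. Let $\lambda=a/\sqrt d$.

**Reference run.** Draw a uniform sign array $A$, independently of the seeds. Define configurations $z'_t$ inductively, starting from the rule's initial configuration. Once the joint law of $(A,z'_{t-1})$ is defined, form $X'_t$ by (1), with $Z=z'_{t-1}$ and a fresh pair $(\ell,J)$. Feed $\lambda X'_t$ to the rule to obtain $z'_t$. At every time,

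$$I(A;z'_t)=I(A;s'_t\mid\omega_0,\dots,\omega_t)\le S\ln2 .$$

Thus Lemma A.1 applies at every step.

**Real run.** Let $\Pi_t(\cdot\mid z,i,w)$ be a regular conditional law of $X'_t$ given $z'_{t-1}=z$ and $A_i=w$. Choose a version that is supported in the ball of radius $4\sqrt{bd}$ for every $(z,i,w)$.

Draw $i\in[b]$ and $w\in\{\pm1\}^d$ uniformly, and set $\mu=\lambda\iota_i(w)$. Note that $\mu$ determines $(i,w)$. At step $t$, draw $X_t\sim\Pi_t(\cdot\mid z_{t-1},i,w)$ using fresh randomness, and feed $G_t=\lambda X_t$.

We claim that, conditionally on $i$,

$$(z_t,w)\ \text{ has the same law as }\ (z'_t,A_i)\qquad\text{for every }t.\tag{5}$$

This holds at time zero. If it holds at time $t-1$, the definition of $\Pi_t$ shows that $(z_{t-1},w,X_t)$ has the law of $(z'_{t-1},A_i,X'_t)$. Both runs then apply the same map $f_t$ with an independent seed. This proves (5) at time $t$.

**The three properties.** By (4), $\|G_t\|\le4a\sqrt b\le4\kappa$. By (5), (2) and (4),

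$$\mathbb E\|B_t\|^2\le\frac{9\lambda^2S}b=9\rho a^2\le\frac{18\kappa^2}N.$$

For the last property, let $\hat w$ be block $i$ of $\hat\mu/\lambda$. It is a function of $(z_t,i)$. By (5) and (3),

$$\mathbb E\|\mathbb E[w\mid z_t,i]\|^2\le2\rho d.$$

Any guess of $w_j$ from $(z_t,i)$ is wrong with probability at least $\frac12\big(1-\mathbb E|\mathbb E[w_j\mid z_t,i]|\big)$. By Cauchy–Schwarz, the expected fraction of coordinates on which $\operatorname{sign}\hat w$ differs from $w$ is at least $(1-\sqrt{2\rho})/2\ge0.47$.

This fraction therefore exceeds $1/16$ with probability at least $0.47-1/16>2/5$. Each wrong sign contributes at least one to $\|\hat w-w\|^2$. On this event, $\|\hat\mu-\mu\|>\lambda\sqrt d/4=a/4$. $\square$

**Proof of Theorem 4.4(a).** Run the source of Lemma A.2 for $T=\lceil N\rceil\le2N$ steps. Put

$$H_t=\sum_{u\le t}(G_u-\mu),\qquad E_t=M_t-(1-\beta^t)\mu.$$

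The terms $G_u-\mu-B_u$ are martingale differences with second moment at most $16\kappa^2$. Doob's inequality for these terms and the triangle inequality for the biases give

$$\Big(\mathbb E\max_{t\le T}\|H_t\|^2\Big)^{1/2}\le8\kappa\sqrt T+T\kappa\sqrt{18/N}\le20\kappa\sqrt N.$$

Summation by parts yields

$$E_t=(1-\beta)\Big(H_t-(1-\beta)\sum_{u<t}\beta^{t-1-u}H_u\Big),$$

so $\|E_t\|\le(2/N)\max_{u\le t}\|H_u\|$. By Markov's inequality, the event

$$\max_{t\le T}\|E_t\|\le N^{-1/2}\tag{6}$$

fails with probability at most $(40\kappa)^2=0.04$. Since $\mu$ has rank at most $r$, we have $\tau_r(M_t)\le\|E_t\|$.

To make Assumption 4.2 hold surely, switch permanently to zero gradients after time $T$, or earlier if the proposed gradient would violate it. Zero gradients cannot increase $\tau_r(M_t)$. On the event (6), this modification changes nothing up to time $T$.

Apply property 3 to $\hat M_T/(1-\beta^T)$ in the unmodified run, and note that $1-\beta^T\ge1/2$. With probability at least $0.4-0.04>1/3$, the event (6) holds and

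$$\|\hat M_T-M_T\|\ge a/8-N^{-1/2}\ge a/16 .$$

On the same event $\|M_T\|\le17a/16$, as claimed in Remark 4.5. $\square$

**Proof of Theorem 4.6(a).** First suppose $S\le c_0n\min\{m,rT\}$, so that $\mathcal E(S,T)\ge1/T$. Use Lemma A.2 with $N=T$. The kernel $\Pi_t$ defines $B_t$ at every configuration, and $\|B_t\|\le5\kappa$.

We correct the source as follows. After drawing $G_t$, add $-B_t/p_t$ to it with probability $p_t=4\|B_t\|^2\le1$. If $B_t=0$, do nothing. The corrected gradient has conditional mean exactly $\mu$. The correction has conditional second moment at most $1/4$, so the corrected gradient has conditional second moment at most $(4\kappa+1/2)^2\le1$. Thus Assumption 4.3 holds for every value of $\mu$.

Couple the corrected and uncorrected runs until the first correction. They separate by time $T$ with probability at most

$$\sum_{t\le T}4\,\mathbb E\|B_t\|^2\le72\kappa^2<0.01,$$

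where the expectations refer to the uncorrected run. By property 3, the corrected run has error greater than $a/4$ with probability at least $0.39$. By averaging, the same holds for some fixed value of $\mu$.

Now suppose $S>c_0n\min\{m,rT\}$. Then $\mathcal E(S,T)\le1/(c_0T)$, so a lower bound of $c/T$ suffices. Take independent gradients in $\{\pm e_1e_1^\top\}$ with mean $\pm\delta e_1e_1^\top$, where $\delta=1/(4\sqrt T)$. The two sample laws have relative entropy at most $3T\delta^2$, and hence total variation distance less than $1/3$. Under one of them, any estimator errs by at least $\delta$ with probability at least $1/3$. $\square$

### A.3 Upper Bound Proofs

**Proof of Theorem 4.4(b).** If $k=m$, then $\tilde M_t=M_t$ and the claim is immediate. Otherwise $k\ge36rN$. We have $\|[G_t]_k\|_*\le\sqrt k$ and $\|G_t-[G_t]_k\|_2\le k^{-1/2}$.

Shrinkage changes the matrix by $\delta_t$ in spectral norm and lowers its nuclear norm by at least $k\delta_t$. Hence

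$$\|\tilde M_t\|_*\le\beta\|\tilde M_{t-1}\|_*+(1-\beta)\sqrt k-k\delta_t .$$

Unrolling gives $\sum_{u\le t}\beta^{t-u}\delta_u\le k^{-1/2}$. Therefore $E=\tilde M_t-M_t$ satisfies $\|E\|_2\le2/\sqrt k$.

Put $x=\|\hat M_t-M_t\|$ and $\tau=\tau_r(M_t)$. Expanding the inequality $\|\tilde M_t-\hat M_t\|^2\le\|\tilde M_t-[M_t]_r\|^2$ gives

$$x^2-\tau^2\le2\langle E,\hat M_t-[M_t]_r\rangle\le2\sqrt{2r}\,\|E\|_2\,(x+\tau).$$

Thus $x\le\tau+4\sqrt{2r/k}\le1.95/\sqrt N$.

Rounding the stored matrix by $\xi$ in nuclear norm at each step adds at most $2N\xi$ to the bound on $\|E\|_2$. So $O(\log(2nN))$ bits per entry of the factors suffice. $\square$

For Algorithm 2, let $L$ and $\Omega$ denote their values after the first phase, and put $D=\sum_tD_t$. The eigenvalues of $D_t$ are $\min\{\sigma_j(K_t),\delta_t\}$. Consequently,

$$\|D_t\|_2\le\frac{\operatorname{tr}D_t}k,\qquad LL^\top+D=\frac1{T_0}\sum_{t\le T_0}G_tG_t^\top\succeq\bar G_1\bar G_1^\top.\tag{7}$$

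The source sees $\Omega$ as it is built, so $\Omega$ need not be Gaussian given $D$. The next lemma handles this dependence.

**Lemma A.3 (Adaptive seeding).** Fix a subspace $\mathcal U\subseteq\mathbb R^m$ of dimension at most $r$, and let $k\ge Cr\log(nT)$. With probability at least $0.98$, either $\operatorname{tr}D>100$, or both $\|\Omega\|_2\le208$ and

$$x^\top Dx\le\frac{64}k\|\Omega^\top x\|^2+\frac{\|x\|^2}{rT}\qquad\text{for all }x\in\mathcal U.\tag{8}$$

*Proof.* Each $D_t$ is determined before $\Gamma_t$ is drawn. For the analysis, replace $D_t$ by zero from the first time the total trace would exceed $100$. We may then assume that $\operatorname{tr}D\le100$ and $\sum_t\|D_t\|_2\le100/k$ surely. Write $\Omega_t$ for the partial sums.

**Spectral norm.** Fix a unit vector $y\in\mathbb R^k$ and put $h_t=(1+\|\Omega_ty\|^2)^{1/2}$. Given the past and $D_t$, this is a $\|D_t\|_2^{1/2}$-Lipschitz function of the standard Gaussian vector $\Gamma_ty$. Its conditional mean is at most

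$$(h_{t-1}^2+\operatorname{tr}D_t)^{1/2}\le h_{t-1}+\tfrac12\operatorname{tr}D_t.$$

By (F2),

$$\exp\Big(kh_t-\frac k2\sum_{u\le t}\operatorname{tr}D_u-\frac{k^2}2\sum_{u\le t}\|D_u\|_2\Big)$$

is a supermartingale. Hence $\mathbb Ee^{kh_{T_0}}\le e^{101k}$, and $\Pr(\|\Omega y\|>104)\le e^{-3k}$. A union bound over a $1/2$-net of size $5^k$ gives $\|\Omega\|_2\le208$ with probability at least $1-e^{-k}$.

**Lower bound on $\mathcal U$.** Fix a unit vector $x$. The increments of $\Omega_t^\top x$ are conditionally Gaussian with covariance $(x^\top D_tx)I_k$. Realize each increment as a fresh Brownian segment of duration $x^\top D_tx$. Concatenating the segments, and continuing independently afterward, gives a standard Brownian motion $\mathcal B$ in $\mathbb R^k$ with

$$\Omega^\top x=\mathcal B(x^\top Dx).$$

For any fixed $v>0$, (F3) gives

$$\Pr\Big(\inf_{u\ge v}\|\mathcal B(u)\|\le\tfrac14\sqrt{kv}\Big)\le\Pr(\chi_k^2\le k/4)+2^{2-k}\le5e^{-k/4}.$$

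Let $\zeta=1/(8rT)$, and apply this bound to every $v=2^j\zeta\le100$ with $j\ge0$. Outside the resulting failure events,

$$x^\top Dx\le\frac{32}k\|\Omega^\top x\|^2+\zeta.$$

Now take a union bound over a $(\sqrt\zeta/1200)$-net of the unit sphere of $\mathcal U$. The net has at most $(C\sqrt{rT})^r$ points, so the total failure probability is at most $0.01$.

The maps $x\mapsto\|D^{1/2}x\|$ and $x\mapsto\|\Omega^\top x\|$ are Lipschitz with constants $10$ and $208$. Thus every unit $x\in\mathcal U$ satisfies

$$\|D^{1/2}x\|\le\sqrt{32/k}\,\|\Omega^\top x\|+2\sqrt\zeta .$$

Squaring proves (8). $\square$

**Proof of Theorem 4.6(b).** If $k\ge m$, the full average has mean squared error at most $1/T$, and Markov's inequality applies. So let $k<m$.

Let $\mathcal U$ be the column space of $\mu$, and put $e=\max_{j\le3}\|\bar G_j-\mu\|$. Martingale orthogonality gives $\mathbb Ee^2\le3/T_0$. By Markov's inequality, (7), (F2) and Lemma A.3, the following hold together with probability at least $0.9$:

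- $e^2\le100/T_0$ and $\operatorname{tr}(LL^\top+D)\le99$.
- $\|\Gamma\|_2\le3\sqrt m$, and $\|\Gamma^\top x\|\ge\frac12\sqrt k\,\|x\|$ for all $x\in\mathcal U$.
- $\|\Omega\|_2\le208$, and (8) holds.

Put $R=\mu(I-VV^\top)$. Then $\|\hat M_T-\mu\|\le\|R\|+e$. By the choice of $V$, we have $U^\top\bar G_2(I-VV^\top)=0$. Therefore

$$\|U^\top R\|\le e.\tag{9}$$

We bound $\|R\|$ in two ways.

**Dimension-dependent bound.** The columns of $R$ lie in $\mathcal U$, and those of $\Gamma$ lie in the span of $U$. By (9),

$$\tfrac12\sqrt k\,\|R\|\le\|\Gamma^\top R\|=\|\Gamma^\top UU^\top R\|\le3\sqrt m\,e.$$

Thus $\|R\|^2\le Cm/(kT)$.

**Dimension-free bound.** In the same way, $\|\Omega^\top R\|\le208e$. Applying (8) to each column of $R$ gives

$$\|D^{1/2}R\|\le\frac{Ce}{\sqrt k}+\frac{\|R\|}{\sqrt{rT}}.\tag{10}$$

Let $P$ be the orthogonal projector onto the column space of $L$. By (9), $\|PR\|\le e$. By (7) and (F4), we can write $\bar G_1=LQ_1+D^{1/2}Q_2$ with $\|Q_2\|_2\le1$. Since $R=R(I-VV^\top)$ and $(I-P)L=0$,

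$$\|R\|^2=\langle R,\mu\rangle=\|PR\|^2+\langle(I-P)R,\ \mu-\bar G_1\rangle+\langle D^{1/2}(I-P)R,\ Q_2\rangle .$$

The first two terms sum to at most $e^2+e\|R\|$. The matrix $D^{1/2}(I-P)R$ has rank at most $r$. By (7) and (10), the last term is therefore at most

$$\sqrt r\,\big(\|D^{1/2}R\|+\|D\|_2^{1/2}e\big)\le C\sqrt{\frac rk}\,e+\frac{\|R\|}{\sqrt T}.$$

Solving the resulting quadratic inequality gives

$$\|R\|^2\le C\Big(e^2+\frac1T+\sqrt{\frac rk}\,e\Big)\le C\Big(\frac1T+\sqrt{\frac r{kT}}\Big).$$

The smaller of the two bounds is the claimed error.

**Precision.** Store $L$, $\Omega$, $\Gamma$ and the two running products with $C\log(nT)$ bits per entry. Recompute $U$ and $V$ from the stored matrices within each step. Outside an event of probability $0.01$, all gradients and Gaussian draws are polynomially bounded, so nothing overflows. The other failure probabilities sum to less than $0.09$.

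Rounding perturbs the identity in (7), the matrices $\Omega$ and $\Gamma$, the bound (9) and the output by at most $\xi$. Here $\xi$ can be made any fixed negative power of $nT$. Applying (F4) to $[L,D^{1/2},\sqrt\xi I]$ adds at most $\sqrt{r\xi}\,\|R\|$ to the bound on $\|R\|^2$. All these changes are absorbed by the term $C/T$. $\square$

**Proof of Corollary 4.7.** Write the stochastic gradient at a query $W$ as $W-G_t$. Since $W$ is a function of the configuration, an adapter method is an $S$-bit rule reading $G_t$. Its final loss is half its squared error in estimating $\mu$. The lower bound is therefore Theorem 4.6(a).

For the upper bound, always query $W=0$. Then $\mathbb E[\|G_t\|^2\mid\text{past}]\le2$, and Theorem 4.6(b) applies after rescaling, with $k=\Theta(S/(n\log(nT)))$.

Finally, full-parameter SGD with step size $1/t$ returns $T^{-1}\sum_{t\le T}G_t$, whose expected loss is at most $1/(2T)$. $\square$
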